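# Shape from Neighborhoods: Local Distance Distributions Determine Planar Regions and Smooth Curves, but Not Point Clouds

Claude

*Autonomous unpublished manuscript*

## Abstract

A basic open question in shape analysis is whether a shape can be recovered from its local distance distribution: the unlabeled collection, over all its points, of their nearest-neighbor radii. SPHERE-JEPA recently singled out the uniform sphere by expanding an exponential kernel in moments and separating radius from direction by rotational symmetrization. We adapt the symmetrization for one step of the inverse question. We prove that a compactly supported planar distribution is determined up to congruence whenever its support is not contained in an algebraic curve. This covers every bounded planar region, with no genericity or regularity assumption. Smooth simple closed curves are also distinguished from one another. Finite sets are not: two ten-point sets disprove the conjecture of Widdowson and Kurlin that the pointwise distance distribution is complete in the plane. In higher dimensions, recovery holds under an explicit generic condition, but fails for smooth convex bodies in $\mathbb R^{16}$.

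## 1 Introduction

Distances describe a shape without reference to its position. The simplest such descriptor is the law of the distance between two random points. It does not determine the shape, even for convex polygons (Mallows and Clark, 1970) or closed plane curves (Mémoli and Needham, 2022).

The natural refinement keeps one distance law for each point and then forgets which point produced it. This *local distance distribution* gives a computable lower bound for the Gromov–Wasserstein distance (Mémoli, 2011). For finite sets it is the *pointwise distance distribution* (PDD) of Widdowson and Kurlin (2022). Inverting it is difficult because the labels are lost: points of two shapes may be matched in a discontinuous, many-to-many way.

A related analysis is that of Nicollier et al. (2026). They observe that $k$-NN neighborhoods vary with position under a Gaussian law and are identical everywhere on the uniform sphere. Their optimality proof writes $X=RU$, averages over rotations, and controls $R$ through the moments of an exponential kernel.

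We use this variation to locate points. The second moment of a neighborhood gives the radius of its center, so in the plane only an angle remains unknown. The higher moments impose a first-order differential equation on the angular derivatives, and symmetrization resolves its degenerate cases.

**Contributions.** *(i)* We prove that the local distance distribution determines every compactly supported planar distribution not carried by an algebraic curve. *(ii)* We prove that it is a complete invariant of smooth simple closed plane curves. *(iii)* We disprove the planar PDD conjecture for every number of points $m\ge10$. *(iv)* We give a sufficient condition in every dimension, and convex counterexamples in dimension 16.

**Organization.** Section 2 fixes notation and Section 3 reviews earlier work. Section 4 states the uniqueness results, Section 5 gives the counterexamples, and Section 6 concludes. The longer proofs are in the appendices.

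## 2 Notation and Setup

A *distribution* is a compactly supported Borel probability measure on $\mathbb R^d$. Regions, curves and finite sets carry normalized volume, arclength and counting measure. Congruence allows reflections.

**Profiles.** The *profile* $h_x^\mu$ of $\mu$ at $x\in\mathbb R^d$ is the law of $|x-X|$ for $X\sim\mu$. Its quantiles are the population nearest-neighbor radii at $x$. The *local distance distribution* $\mathcal H(\mu)$ is the law of the random profile $h_X^\mu$. We call $\mu$ *determined* if every distribution $\nu$ on $\mathbb R^d$ with $\mathcal H(\nu)=\mathcal H(\mu)$ is congruent to $\mu$.

The map $x\mapsto h_x^\mu$ is continuous, so the support of $\mathcal H(\mu)$ is the image of $\operatorname{supp}\mu$. Thus $\mathcal H(\mu)=\mathcal H(\nu)$ implies
$$
\{h_x^\mu:x\in\operatorname{supp}\mu\}=\{h_y^\nu:y\in\operatorname{supp}\nu\}.\tag{1}
$$

**Moment polynomials.** For a compactly supported signed measure $\eta$, set
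$$
P_n^\eta(x)=\int|x-z|^{2n}\,d\eta(z),\qquad\text{so that}\qquad \Delta P_n^\eta=2n(2n+d-2)P_{n-1}^\eta.\tag{2}
$$
These polynomials determine $\eta$, because $\sum_n(-1)^nP_n^\eta/n!$ is its convolution with a Gaussian. We abbreviate $P_n=P_n^\mu$ and $Q_n=P_n^\nu$. In particular, if $P_n=Q_n\circ T$ for all $n$ on an open set, with $T$ a rigid motion, then $\mu$ and $\nu$ are congruent.

**Symmetrization.** A bar denotes the average of a measure or function over $O(d)$, so $\overline{P_n^\eta}=P_n^{\bar\eta}$. On signed measures we use the Hilbert norm
$$
\|\eta\|^2=\iint e^{-|x-y|^2}d\eta(x)\,d\eta(y).
$$
A set is *Zariski dense* if no nonzero polynomial vanishes on it.

## 3 Related Work

### 3.1 Global Distance Distributions

Boutin and Kemper (2004) showed that generic finite sets are determined by their unlabeled pairwise distances. Brinkman and Olver (2012) related distance histograms of plane curves to curvature and conjectured that the global histogram determines a sufficiently regular curve. Mémoli and Needham (2022) refuted this conjecture. They also formulated injectivity problems for both the global and the local invariant on several classes of spaces, including plane curves and hypersurfaces. To our knowledge, the local problem has remained open for plane curves and planar regions.

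### 3.2 Pointwise Distance Distributions

Widdowson and Kurlin proved that the PDD is complete for generic clouds, and conjectured that it is complete for all finite planar clouds. Counterexamples in $\mathbb R^3$ are known (Pozdnyakov and Ceriotti, 2022). The PDD is the output of one round of the Weisfeiler–Leman test on distances, and Delle Rose et al. (2023) proved that three rounds suffice in the plane. Theorem 5.1 shows that one does not. Moving part of a set by a reflection is an old device for preserving the *global* distance law (Caelli, 1980). Our example preserves every row of distances.

### 3.3 Symmetrization and Hidden Symmetry

Proposition 4.1 adapts the symmetrization argument of Nicollier et al. (2026), although we do not rely on their theorems. Theorem 5.2 uses the two inequivalent Clifford systems on $\mathbb R^{16}$ from the construction of isoparametric hypersurfaces by Ferus, Karcher and Münzner (1981).

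## 4 Identifiability from Neighborhood Profiles

**The radial part.** Profiles reveal the symmetrization of a distribution and its distance from that symmetrization.

**Proposition 4.1 (Symmetrization).** *Let $\mu,\nu$ have mean zero and $\mathcal H(\mu)=\mathcal H(\nu)$. Then $P_1(x)=Q_1(y)$ implies $|x|=|y|$, and*
$$
\bar\mu=\bar\nu,\qquad \|\mu-\bar\mu\|=\|\nu-\bar\nu\|.
$$
*In particular, every $O(d)$-invariant distribution is determined.*

**Regularity of the matching.** Since the moments are polynomials, an arbitrary matching of profiles can be replaced locally by an analytic one.

**Proposition 4.2 (Analytic matching).** *If $\operatorname{supp}\mu$ is Zariski dense and $\mathcal H(\mu)=\mathcal H(\nu)$, there are an open ball $U$ and an analytic map $T:U\to\mathbb R^d$ such that $P_n=Q_n\circ T$ on $U$ for all $n$.*

For most distributions, the recursion (2) forces this map to be rigid.

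**Proposition 4.3 (Generic recovery).** *For each $d$ there is a polynomial $\mathcal D$ in finitely many moments, nonzero on some distribution, such that every $\mu$ with Zariski dense support and $\mathcal D(\mu)\ne0$ is determined.*

In the plane, no condition on the moments is needed.

**Theorem 4.4 (Planar distributions).** *Every distribution on $\mathbb R^2$ whose support is not contained in an algebraic curve is determined.*

This applies to every compactly supported density, and to every bounded measurable set of positive area, up to null sets. Smooth curves that do lie in an algebraic curve require a separate argument.

**Theorem 4.5 (Plane curves).** *Two $C^\infty$ embedded closed curves in $\mathbb R^2$ have the same local distance distribution if and only if they are congruent.*

Equip profiles with the Wasserstein metric $W_1$. It follows that $W_1(\mathcal H(\mu),\mathcal H(\nu))$, in general only a pseudometric, is a metric on congruence classes of planar regions and on those of smooth simple closed curves.

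## 5 Different Shapes with Identical Neighborhoods

### 5.1 Ten Points in the Plane

**Theorem 5.1 (The planar PDD is incomplete).** *For every $m\ge10$ there are two noncongruent $m$-point subsets of $\mathbb R^2$ with the same local distance distribution.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$, let $\omega=e^{2\pi i/3}$, and set
$$
A=\{\pm1,\pm2\omega\},\qquad C=\{3,3\omega,3\omega^2\},\qquad D=\{4i,4i\omega,4i\omega^2\},
$$
$$
S_+=A\cup C\cup D,\qquad S_-=A\cup C\cup(-D).
$$

Each point of $A\cup C$ lies on one of the lines $\mathbb R\omega^j$. Reflection in that line exchanges $D$ and $-D$, so the point has the same profile in both sets.

Let $z\in D$. The profile of $-z$ in $S_-$ equals that of $z$ in $-S_-=A\cup(-C)\cup D$. Reflection in $\mathbb Rz$ fixes $z$ and exchanges $C$ and $-C$. This profile is therefore that of $z$ in $S_+$. We have matched all profiles bijectively.

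Both sets have centroid zero, so a congruence is linear and preserves each circle about the origin. Preserving $\{\pm1\}$ leaves the maps $z\mapsto\pm z,\pm\bar z$. Preserving $\{\pm2\omega\}$ leaves $\pm z$, and preserving $C$ leaves the identity. But $D\ne-D$.

For $m>10$, add pairs $\pm5,\pm6,\dots$ to $A$, and add the origin if $m$ is odd. The argument is unchanged. ∎

The same proof applies when each of the ten points is extended outward to a radial segment of length $1/2$. Hence the hypothesis of Theorem 4.4 cannot be replaced by the absence of atoms.

### 5.2 Convex Bodies in Dimension Sixteen

Identify $\mathbb R^8$ with pairs of quaternions, and let
$$
\pi(u,v)=(|u|^2-|v|^2,\,2u\bar v)\in\mathbb R^5
$$
be the Hopf map. On $\mathbb R^8\times\mathbb R^8$ define
$$
N_\pm(x_1,x_2)=(|x_1|^2+2|x_2|^2)^2\pm\varepsilon\langle\pi(x_1),\pi(x_2)\rangle.
$$

**Theorem 5.2.** *For small $\varepsilon>0$, the sets $K_\pm=\{N_\pm\le1\}$ are noncongruent smooth strictly convex bodies with the same local distance distribution. Their boundaries, with normalized surface measure, also have the same local distance distribution.*

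## 6 Conclusion

Unlabeled nearest-neighbor radii determine planar regions and distinguish smooth simple closed curves. They do not determine finite planar sets, or convex bodies in all dimensions. Our results leave open nonsmooth closed curves made of algebraic arcs, such as polygonal boundaries, although filled polygons are covered. We also do not identify the smallest planar counterexample, or the first dimension in which convex bodies fail to be determined.

## A Proofs: Symmetrization and Matching

**Proof of Proposition 4.1.** Let $X\sim\mu$ and $Y\sim\nu$. We have $P_1(x)=|x|^2+\mathbb E|X|^2$, and similarly for $Q_1$. The variables $P_1(X)$ and $Q_1(Y)$ have the same law. Taking expectations gives $\mathbb E|X|^2=\mathbb E|Y|^2$, which proves the first claim. It also shows that $|X|$ and $|Y|$ have the same law, so $\bar\mu=\bar\nu$.

Next, $\|\mu\|^2=\mathbb E\int e^{-r^2}dh_X^\mu(r)$ depends only on $\mathcal H(\mu)$. The Gaussian convolution of $\bar\mu$ is radial, so $\mu-\bar\mu$ is orthogonal to $\bar\mu$. Therefore
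$$
\|\mu-\bar\mu\|^2=\|\mu\|^2-\|\bar\mu\|^2=\|\nu\|^2-\|\bar\nu\|^2=\|\nu-\bar\nu\|^2.
$$
If $\mu=\bar\mu$, this gives $\nu=\bar\nu=\mu$. ∎

**Proof of Proposition 4.2.** We use three standard facts of semialgebraic geometry (Bochnak, Coste and Roy, 1998):

1. A projection of a semialgebraic set has semialgebraic image and admits a semialgebraic section over that image.
2. A semialgebraic set with empty interior is not Zariski dense.
3. A semialgebraic map on an open set is analytic on a dense open subset.

By Hilbert's basis theorem, the set
$$
Z=\{(x,y):P_n(x)=Q_n(y)\text{ for all }n\}
$$
is real algebraic. By (1), its projection to the first factor contains $\operatorname{supp}\mu$, and so has nonempty interior. Take a semialgebraic section $x\mapsto(x,Tx)$ and restrict it to a ball where it is analytic. ∎

**Proof of Proposition 4.3.** Let $\mu_0$ be uniform on points $z_i$ that have distinct norms and are positive multiples of the vectors $e_a$ and $e_a+e_b$, $a<b$. For an operator $L=\operatorname{tr}(B\nabla^2)+b\cdot\nabla$ with $B$ symmetric,
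$$
L|x-z|^{2n}\big|_{x=0}=4n(n-1)|z|^{2n-4}z^\top Bz+2n|z|^{2n-2}(\operatorname{tr}B-b\cdot z).
$$
Suppose that $LP_n^{\mu_0}(0)=0$ for all $n$. The sequences $n|z_i|^{2n}$ and $n^2|z_i|^{2n}$ are linearly independent, so $z_i^\top Bz_i=0$ for all $i$. Thus $B=0$, and then $b=0$.

Consequently, we can choose $d+d(d+1)/2$ indices $n$ such that the square matrix $J_\mu(x)$ of first and second derivatives of the corresponding $P_n^\mu$ is invertible for $\mu=\mu_0$, $x=0$. Define $\mathcal D(\mu)=\det J_\mu(0)$.

Now let $\mu$ satisfy the hypotheses, and let $\mathcal H(\nu)=\mathcal H(\mu)$. The polynomial $\det J_\mu$ is nonzero, so we can shrink the ball of Proposition 4.2 until $J_\mu$ is invertible on it. The gradients of the $P_n$ then span $\mathbb R^d$, so $T$ is a local diffeomorphism. By (2), the operator
$$
f\mapsto\Delta f-\bigl(\Delta(f\circ T^{-1})\bigr)\circ T
$$
annihilates every $P_n$. It has order at most two and no zeroth-order term, so it vanishes. Its principal part shows that $DT$ is orthogonal everywhere. Hence $T$ is a rigid motion. ∎

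## B Proofs: Planar Distributions

Write $\partial_\theta=x_1\partial_2-x_2\partial_1$, and set $V_n=\partial_\theta P_n$ and $W_n=\partial_\theta Q_n$. These polynomials vanish at the origin. Since $\partial_\theta$ commutes with $\Delta$,
$$
W_0=0,\qquad \Delta W_n=4n^2W_{n-1},\tag{3}
$$
and likewise for $V_n$. The $W_n$ all vanish only if $\nu=\bar\nu$. We first classify the case in which their ratios depend on a single variable.

**Lemma B.1 (Separated variables).** *Suppose $\nu\ne\bar\nu$. Let $j$ be the least index with $H:=W_j\not\equiv0$, and set $\tau=W_{j+1}/H$. Suppose that, on a connected open set where $H\ne0$ and $\nabla\tau\ne0$, we have $W_n/H=f_n(\tau)$ for all $n$, with $f_n$ analytic. Then there are $p\in\mathbb R^2$, an integer $q\ge1$ and $b\in\mathbb R$ such that $H$ is a homogeneous harmonic polynomial of degree $q$ in $y-p$, and*
$$
\tau(y)=b+\frac{(j+1)^2}{q+1}|y-p|^2.
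$$
*The pair $(q,b)$ is determined by $j$ and $f_{j+2}$.*

*Proof.* Put $c_1=4(j+1)^2$, $c_2=4(j+2)^2$ and $f=f_{j+2}$. By (3), $H$ is harmonic. Expanding $\Delta(H\tau)$ and $\Delta(Hf(\tau))$ gives
$$
\Delta\tau+2\nabla\log|H|\cdot\nabla\tau=c_1,\tag{4}
$$
$$
f''(\tau)|\nabla\tau|^2+c_1f'(\tau)=c_2\tau.\tag{5}
$$
Since $\tau$ is not constant, (5) shows that $f''\not\equiv0$. On a smaller open set, $|\nabla\tau|$ is therefore a function of $\tau$.

*Step 1: the level curves have constant curvature.* There is a function $t$ of $\tau$ with $|\nabla t|=1$. Its gradient lines are straight, so we may use local coordinates
$$
y=\gamma(s)+tN(s),
$$
where $\gamma$ is the level curve $t=0$ parametrized by arclength, $N=\nabla t$, and $N'=\kappa\gamma'$. In these coordinates $\Delta t=\kappa/(1+t\kappa)$ and $\tau=\tau(t)$. Equation (4) becomes
$$
\partial_t\log\Bigl[(1+t\kappa(s))\,H(\gamma(s)+tN(s))^2\Bigr]=\frac{c_1-\tau''(t)}{\tau'(t)}.
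$$
The right side does not depend on $s$. The expressions in brackets, which are nonzero polynomials in $t$, are thus proportional to one another. If $\kappa(s)\ne0$, the only root of odd multiplicity is $-1/\kappa(s)$. If $\kappa(s)=0$, there is none. Hence $\kappa$ is constant.

*Step 2: the curvature is not zero.* Otherwise the level curves are parallel to a fixed vector $e$. Fix $y$ in the open set. Each rational function $W_n/H$ is then constant along the whole line $y+\mathbb Re$.

Write $y^\perp=(-y_2,y_1)$, and let $\sigma_y$ be the image of the signed measure $-2\langle y^\perp,z\rangle\,d\nu(z)$ under $z\mapsto|y-z|^2$. Differentiating (2) gives
$$
W_n(y)=n\int u^{n-1}\,d\sigma_y(u).
$$
Take $y'$ far along the line, with $H(y')\ne0$. The measures $\sigma_y/H(y)$ and $\sigma_{y'}/H(y')$ have the same moments and disjoint compact supports. Both must vanish, which contradicts $W_j(y)\ne0$.

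*Step 3: the circular case.* The level curves are thus arcs of circles with a common center $p$. Use polar coordinates $(r,\phi)$ about $p$, so that $\tau=\tau(r)$. By (4), $\partial_r\log|H|$ depends only on $r$. Hence $H=A(r)B(\phi)$ locally.

Expand the harmonic polynomial as $H=\sum_lr^lH_l(\phi)$, where $H_l$ has frequency $l$. Each $H_l$ is locally a multiple of $B$. Different frequencies are linearly independent on an interval, so only one term is nonzero, say $l=q$. Since $H(0)=0$, we have $q\ge1$.

Equation (4) now reads $\tau''+(2q+1)\tau'/r=c_1$, and so
$$
\tau=\frac{c_1}{4(q+1)}r^2+b+b'r^{-2q}.
$$
Because $H\tau$ is a polynomial, $b'=0$. Finally, $|\nabla\tau|^2=c_1(\tau-b)/(q+1)$. Comparing with (5) determines $q$ and $b$ from $j$ and $f$. ∎

**Proof of Theorem 4.4.** Let $\mathcal H(\mu)=\mathcal H(\nu)$, and center both distributions. By Proposition 4.1 we may assume that neither is rotation invariant.

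Take $U$ and $T$ from Proposition 4.2. We shrink $U$ freely, starting with a disc on which some $V_n$ has no zero. Since $|Tx|=|x|$, the map has the polar form $T(\rho,\theta)=(\rho,\psi(\rho,\theta))$. Differentiating $P_n=Q_n\circ T$ gives
$$
V_n=\psi_\theta\,(W_n\circ T).\tag{6}
$$
Thus $\psi_\theta\ne0$, and we may assume that $T$ is a diffeomorphism onto its image.

*Step 1: a first-order equation.* By (2), $\Delta(Q_n\circ T)=(\Delta Q_n)\circ T$. In polar coordinates, the chain rule turns this into
$$
2\psi_\rho\,\partial_\rho W_n+\bigl(|\nabla\psi|^2-\rho^{-2}\bigr)\partial_\psi W_n+(\Delta\psi)\,W_n=0\qquad\text{for all }n,\tag{7}
$$
where $W_n$ and its derivatives are evaluated at $Tx$. If the first two coefficients vanish identically, then $\psi=\pm\theta+\text{const}$. In that case $T$ is orthogonal and we are done.

Otherwise, on a smaller set, (7) shows that one nonvanishing vector field annihilates all the ratios $W_n/W_j$, with $j$ as in Lemma B.1. By (3), $\tau=W_{j+1}/W_j$ is not constant. Near a point where $\nabla\tau\ne0$, all the ratios are therefore analytic functions $f_n(\tau)$.

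By (6), $j$ is also the least index with $V_j\not\equiv0$, and $V_n/V_j=f_n(\tau\circ T)$. Lemma B.1 thus applies to both distributions, with the same $q$ and $b$. Let $p$ be the center for $\nu$ and $\tilde p$ the center for $\mu$. For $y=Tx$ we obtain
$$
|y|=|x|,\qquad |y-p|=|x-\tilde p|.\tag{8}
$$
As $U$ and $T(U)$ are open, $p=0$ if and only if $\tilde p=0$.

*Step 2: both centers are zero.* The rational functions $W_n/W_j$ are annihilated by $\partial_\theta$, so they are radial. By (6) and (8), $V_n/V_j=W_n/W_j$ identically.

Both $V_j$ and $W_j$ are homogeneous harmonic polynomials of degree $q$. After rotating $\nu$, which leaves the ratios unchanged, we have $V_j=\alpha W_j$ with $\alpha>0$. Then $V_n=\alpha W_n$ for all $n$. Hence $P_n-\bar P_n=\alpha(Q_n-\bar Q_n)$, that is,
$$
\mu-\bar\mu=\alpha(\nu-\bar\nu).
$$
Proposition 4.1 gives $\alpha=1$ and $\mu=\nu$.

*Step 3: both centers are nonzero.* Rotate the distributions separately so that $p=(a,0)$ and $\tilde p=(\tilde a,0)$, with $a,\tilde a>0$. Shrink $U$ so that $x_2\ne0$. By (8),
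$$
w:=2ay_1-a^2=2\tilde ax_1-\tilde a^2.\tag{9}
$$
It suffices to prove $a=\tilde a$, since then $y_1=x_1$ and $y_2=\pm x_2$, and $T$ is orthogonal.

The polynomials $W_j$ and $V_j$ vanish at the origin. In complex notation, Lemma B.1 therefore gives
$$
W_j=\beta\operatorname{Im}(y-a)^q,\qquad V_j=\tilde\beta\operatorname{Im}(x-\tilde a)^q,\qquad \beta\tilde\beta\ne0.
$$

If $q=1$, then $Q_j=\bar Q_j-\beta y_1$ and $P_j=\bar P_j-\tilde\beta x_1$. The radial parts agree by Proposition 4.1, so $\beta y_1=\tilde\beta x_1$ on $U$. Comparing constant terms in (9) gives $a=\tilde a$.

If $q\ge2$, differentiate (9) in $\theta$ to get $ay_2\psi_\theta=\tilde ax_2$. With (6), this yields
$$
\frac{W_j(y)}{ay_2}=\frac{V_j(x)}{\tilde ax_2}.
$$
The quotient $\operatorname{Im}\zeta^q/\operatorname{Im}\zeta=\sum_{l=0}^{q-1}\zeta^l\bar\zeta^{\,q-1-l}$ is a polynomial $S(\zeta+\bar\zeta,|\zeta|^2)$, with $S(t,0)=t^{q-1}$. Put $v=|y-p|^2=|x-\tilde p|^2$. Then
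$$
\frac\beta a\,S\!\left(\frac{w-a^2}{a},v\right)=\frac{\tilde\beta}{\tilde a}\,S\!\left(\frac{w-\tilde a^2}{\tilde a},v\right).
$$
Since $(w,v)$ are local coordinates on $U$, this is an identity of polynomials. At $v=0$, the only root of the left side is $w=a^2$, and that of the right side is $w=\tilde a^2$. Hence $a=\tilde a$. ∎

## C Proofs: Plane Curves

**Proof of Theorem 4.5.** Congruent curves clearly have the same invariant. Conversely, let $\Gamma$ and $\tilde\Gamma$ have the same invariant. By Theorem 4.4 we may assume that both lie in algebraic curves. By Proposition 4.1 we may assume that neither is a circle.

*Step 1: both curves are analytic.* Locally, each is the graph of a $C^\infty$ function satisfying a nontrivial polynomial equation. By Puiseux's theorem, on each side of any point this function is a convergent series in fractional powers. Smoothness excludes noninteger exponents and makes both series equal to the Taylor series.

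*Step 2: small neighborhoods.* We use a curvature expansion of the type found in Brinkman and Olver (2012). Let $\vartheta$ be the tangent angle and $\kappa=\vartheta'$ the curvature. The squared chord over an arc of length $s$ is
$$
\int_0^s\!\!\int_0^s\cos(\vartheta(u)-\vartheta(v))\,du\,dv
=s^2-\frac{\kappa^2}{12}s^4-\frac{\kappa\kappa'}{12}s^5+\Bigl(\frac{\kappa^4}{360}-\frac{\kappa'^2}{45}-\frac{\kappa\kappa''}{40}\Bigr)s^6+O(s^7).
$$
Invert this on both sides of $x$. For a curve of length $L$ we get
$$
L\,h_x([0,r])=2r+\frac{\kappa^2}{12}r^3+\Bigl(\frac{3\kappa^4}{320}+\frac{I}{360}\Bigr)r^5+O(r^6),\qquad I=9\kappa\kappa''+8\kappa'^2.
$$
A profile therefore determines $L$, $c=|\kappa|$ and $I$. By (1), $c$ has the same maximum $c_*>0$ on both curves.

*Step 3: recovering arclength.* Measure arclength $s$ on $\Gamma$ from a point where $c=c_*$. The function $c$ is analytic and nonconstant there, so it is strictly decreasing for small $s>0$.

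Take $s_i\downarrow0$, and choose points of $\tilde\Gamma$ with the same profiles. A subsequence converges, from one side, to a point where $\tilde c=c_*$. Measure arclength $\tilde s$ from that point toward that side.

Use $c$ as a coordinate on these two one-sided arcs. Both $I$ and $\tilde I$ are convergent power series in $(c_*-c)^{1/M}$ for some integer $M$. They agree along a sequence tending to $c_*$, so they agree identically.

Put $v=(dc/ds)^2$ and $\tilde v=(dc/d\tilde s)^2$, viewed as functions of $c$. Then
$$
I=\tfrac92c\,\frac{dv}{dc}+8v,
$$
and likewise for $\tilde v$. Thus $v-\tilde v$ is a constant multiple of $c^{-16/9}$. Both $v$ and $\tilde v$ tend to zero at $c_*$, so $v=\tilde v$ and
$$
s(c)=\int_c^{c_*}v(u)^{-1/2}\,du=\tilde s(c).
$$
Hence $\kappa(s)=\pm\tilde\kappa(s)$ on an interval, and everywhere by analyticity. Curvature determines a plane curve up to congruence. ∎

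## D Proofs: Convex Bodies

**Proof of Theorem 5.2.** For $\xi=(t,c)\in\mathbb R\times\mathbb H$, define
$$
E(\xi)(u,v)=(tu+cv,\ \bar cu-tv).
$$
Direct calculation shows that $E(\xi)$ is symmetric and traceless, and that
$$
E(\xi)^2=|\xi|^2I,\qquad \langle E(\xi)z,z\rangle=\langle\xi,\pi(z)\rangle,\qquad |\pi(z)|=|z|^2.
$$
The matrices $E_0,\dots,E_4$ of the standard basis vectors satisfy $E_0E_1E_2E_3E_4=-I$.

Write $a=|x_1|^2$, $b=|x_2|^2$ and $F=\langle\pi(x_1),\pi(x_2)\rangle$. The Hessian of $(a+2b)^2$ is positive definite away from zero. By homogeneity, $K_\pm$ are smooth and strictly convex for small $\varepsilon$.

*Step 1: equal profiles.* Let $Y\sim\mathcal N(z,\sigma^2I_8)$ and $\xi\ne0$. The two eigenspaces of $E(\xi)$ have dimension four. Denoting the projections onto them by subscripts, we have
$$
\langle\xi,\pi(Y)\rangle=|\xi|\bigl(|Y_+|^2-|Y_-|^2\bigr),\qquad |z_\pm|^2=\tfrac12\Bigl(|\pi(z)|\pm\frac{\langle\xi,\pi(z)\rangle}{|\xi|}\Bigr).
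$$
The law of the first expression depends on $z$ only through $|z_+|$ and $|z_-|$. By the Cramér–Wold theorem, the law of $\pi(Y)$ depends only on $\pi(z)$ and $\sigma$. Replacing $\pi(z)$ by its negative replaces this law by that of $-\pi(Y)$.

Let $\Pi_\pm x=(\pi(x_1),\pm\pi(x_2))$. For measurable $\varphi\ge0$, it follows that $\Pi_+x=\Pi_-x'$ implies
$$
\int e^{-|x-y|^2/2\sigma^2}\varphi(\Pi_+y)\,dy=\int e^{-|x'-y|^2/2\sigma^2}\varphi(\Pi_-y)\,dy.\tag{10}
$$
Letting $\sigma\to\infty$ shows that $\Pi_+$ and $\Pi_-$ send Lebesgue measure to the same measure. So if $X_\pm$ have compactly supported densities proportional to $\varphi\circ\Pi_\pm$, they can be coupled with $\Pi_+X_+=\Pi_-X_-$. By (10) and uniqueness of Laplace transforms, their profiles then coincide. The indicators of $K_\pm$ have this form, with a common $\varphi$.

For the boundaries, note that
$$
|\nabla N_\pm|^2=16(a+2b)^2(a+4b)\pm48\varepsilon(a+2b)F+4\varepsilon^2ab(a+b)
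$$
is also a common function of $\Pi_\pm$. Apply the argument to the densities proportional to $|\nabla N_\pm|\mathbf 1\{1\le N_\pm\le1+\delta\}$. By the coarea formula, they converge to the normalized surface measures as $\delta\to0$. Equality passes to the limit because $W_1(\mathcal H(\mu),\mathcal H(\nu))\le2W_1(\mu,\nu)$.

*Step 2: noncongruence.* Both bodies are symmetric about zero, so a congruence is an orthogonal map $O$. By homogeneity, $N_-\circ O=N_+$. Since $\Delta N_\pm=104a+224b$, the map splits as $O=O_1\oplus O_2$. Hence $F\circ O=-F$, which means
$$
\sum_i(O_1^\top E_iO_1)\otimes(O_2^\top E_iO_2)=-\sum_iE_i\otimes E_i.
$$
The $E_i$ are linearly independent, so $O_l^\top E_iO_l=\sum_j(A_l)_{ij}E_j$ for matrices with $A_1^\top A_2=-I_5$. The relation $E(\xi)^2=|\xi|^2I$ makes each $A_l$ orthogonal. Multiplying the five conjugated matrices gives
$$
-I=(\det A_l)\,E_0E_1E_2E_3E_4,
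$$
so $\det A_1=\det A_2=1$. This contradicts $\det(-I_5)=-1$. A congruence of the boundaries would be one of the bodies, so they are noncongruent as well. ∎
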